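# Short-selling Makes Local Optimization of Sparse Mean-Variance-CVaR Portfolios PLS-hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether short-selling changes the difficulty of locally optimizing a sparse portfolio. We consider the extended mean-variance-CVaR model of Mousavi, Salahi, and Boukouvalas, which combines transaction costs, position limits, sign constraints, and a cardinality constraint. We prove that finding a local minimizer that is no worse than the current portfolio is PLS-hard. The problem is already PLS-complete without the CVaR term, although the objective is strictly convex and the budget is the only linear equation. Moreover, every method that repeatedly fills the vacant positions and re-optimizes can be forced to take exponentially many steps. In contrast, without short-selling, the same mean-variance problem is solved by $O(k\log n)$ convex quadratic programs, where $n$ is the number of assets and $k$ is the cardinality bound.

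## 1 Introduction

Investors often limit the number of assets they hold. The resulting optimization problems are NP-hard [3], so many algorithms aim only at local solutions. Short-selling looks harmless from this point of view. Once each asset has been assigned to the long or the short side, it merely changes some signs in the budget equation.

In this paper, we study the model of Mousavi, Salahi, and Boukouvalas [19]:

$$
\begin{aligned}
\min_{x\in\mathbb R^n,\ \gamma\in\mathbb R}\quad & f(x,\gamma):=\lambda_1x^TAx-\lambda_2\big(\Psi^Tx-\delta\|x-\phi\|_1\big)+\lambda_3\Big(\gamma+\frac1{m(1-\beta)}\sum_{j=1}^m(-d_j^Tx-\gamma)^+\Big)\\
\text{subject to}\quad & \mathbf e^Tx=1,\quad L\le x\le U,\quad \mu_ix_i\ge0\ \ \forall i\in[n],\quad \|x\|_0\le k .
\end{aligned}\tag{P}
$$

The weights $\lambda_1,\lambda_2,\lambda_3\ge0$ sum to one, $A$ is the covariance matrix, and $\phi$ is the current portfolio. The rate of transaction costs is $\delta$, the scenarios are $d_j$, and $\beta\in(0,1)$ is the confidence level. The return vector $\mu$ decides which assets may be sold short, and $\Psi$ is $\mu$ adjusted for interest. We assume throughout that the data are rational, $\lambda_1>0$, and $A\succ0$.

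The penalty decomposition algorithm of [19] is given a feasible point $x^{\rm feas}$ and reaches a Lu–Zhang minimizer [14]. Such a point need not be a local minimizer if it holds fewer than $k$ assets [13]. This suggests the following search problem.

> **(LM)** Given (P) and a feasible $x^{\rm feas}$, find a local minimizer of (P) whose value is at most $\min_\gamma f(x^{\rm feas},\gamma)$.

For smooth objectives, several methods go beyond the Lu–Zhang conditions. Beck and Hallak [2] give a finite search over supports for symmetric sets, and Mousavi et al. [18] reach approximate stationarity on such sets in $O(\epsilon^{-2})$ steps. Birgin and Martínez [4, 5] study convergence to B-stationary points. Cesarone et al. [6] use nested faces to solve long-only models globally. These works give no polynomial bound for an exact solution, and no obstruction to one.

The closest hardness results concern indefinite quadratic programs. For these, finding a local minimizer is NP-hard [1] and finding a KKT point is CLS-complete [8], while a single negative eigenvalue is tractable [11]. The objective of (P) is strictly convex, so these results do not decide (LM).

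We ask whether short-selling affects the complexity of (LM), and show that it does. Recall that PLS is the class of local search problems whose improving steps can be computed in polynomial time [10]. Our main result, Theorem 3.2, states that (LM) is PLS-hard even when $x^{\rm feas}=\phi$, and PLS-complete when $\lambda_3=0$. To isolate the cause, Theorem 3.1 shows that the long-only problem with $\lambda_3=0$ is solvable in polynomial time.

We borrow three ideas. Simulating a circuit by squares with geometrically decreasing weights comes from [8]. Making one penalty parameter sweep through exponentially many supports is familiar from regularization paths [9, 15]. The progress measure in Theorem 3.1 is that of enforced constraints in LP-type problems [16].

Section 2 presents the long-only algorithm and the reduction. Section 3 analyzes both, and Section 4 concludes. The lemmas are proved in the appendix.

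**Notation.** We write $[n]=\{1,\dots,n\}$. The all-ones vector is $\mathbf e$, and $\mathbf e_i$ is the $i$th unit vector. Let $F(x)=\min_\gamma f(x,\gamma)$. For $S\subseteq[n]$, let $\mathcal X_S$ be the polytope of vectors supported in $S$ that satisfy all constraints of (P) except possibly the cardinality constraint. If it is nonempty, $x^S$ denotes the unique minimizer of $F$ on $\mathcal X_S$. This point solves a convex quadratic program and is computable in polynomial time [12].

By convexity, a feasible $x$ with its optimal $\gamma$ is a local minimizer exactly when $x=x^S$ for *every* $S\supseteq\operatorname{supp}(x)$ with $|S|=k$. It is a Lu–Zhang minimizer when this holds for *some* such $S$.

## 2 A Bisection Algorithm and a Reduction

### 2.1 Methodology

Without CVaR, every suboptimal portfolio can be improved by a trade between two assets.

**Lemma 2.1.** *Let $\lambda_3=0$ and $x,y\in\mathcal X_{[n]}$ with $F(y)<F(x)$. Then there are $i,j$ with $y_i>x_i$ and $y_j<x_j$ such that, for all small $t>0$, the point $x+t(\mathbf e_i-\mathbf e_j)$ lies in $\mathcal X_{[n]}$ and has a smaller value than $x$.*

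In a long-only market, the asset $j$ must already be held, so one vacant position suffices for this trade. The following algorithm relies on this fact.

**Algorithm 1** (Bisection method for long-only instances of (LM))

1. Set $G=[n]$. If $\|x^G\|_0\le k$, return $x^G$.
2. Set $B=\operatorname{supp}(x^S)$, where $S=\operatorname{supp}(x^{\rm feas})$.
3. If $|B|=k$, return $x^B$.
4. Form a chain of sets from $B$ to $G$ by adding one index at a time. By bisection, find consecutive sets $S$ and $S\cup\{j\}$ with $\|x^S\|_0\le k<\|x^{S\cup\{j\}}\|_0$.
5. If $\|x^S\|_0=k$, return $x^S$.
6. Set $G=S\cup\{j\}$ and $B=\operatorname{supp}(x^{S'})$, where $S'=\operatorname{supp}(x^S)\cup\{j\}$. Go to step 3.

With short-selling, both assets in Lemma 2.1 may be new. Suppose that every held position is at a limit or at $\phi_i$. The budget multiplier can then range over an interval $[-\tau,\tau]$. A single new asset, long or short, is priced at the end of this interval that is less favorable to it. A long-short pair can therefore be profitable although neither asset is profitable alone.

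We construct exponentially many such portfolios, each with exactly one vacant position, and let $\tau$ encode the state of a computation. The reduction starts from the PLS-complete problem ITER [7, 17], in the following form. A Boolean circuit computes a map $\sigma$ of $\{0,\dots,2^N-1\}$ into itself. A number $a$ is *live* if $\sigma(a)>a$. Given that $0$ is live, the task is to find a live $a$ such that $\sigma(a)$ is not live.

**Algorithm 2** (Reduction from ITER to (LM))

1. Encode $\sigma$ by binary words that change one bit at a time (Section 2.2.1).
2. Represent the words by sets of assets that change by single exchanges (Section 2.2.2).
3. Construct a polytope whose sparse points determine such sets (Section 2.2.3).
4. Construct a strictly convex quadratic function that orients the exchanges (Section 2.2.4).
5. Output the data of (P) (Section 2.2.5).

### 2.2 Steps of Algorithm 2

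#### 2.2.1 Words

Let $D=3N+2$. A *word* is a vector
$$s=(s_1,\dots,s_D)=(a_1,b_1,\dots,a_{N+1},b_{N+1},c_1,\dots,c_N)\in\{0,1\}^D .$$
Let $r$ be the first index with $(a_r,b_r)=(1,0)$, and let $r=N+2$ if there is none. The *counter* $a$ is the $N$-digit binary number whose $t$th digit is $a_t$ for $t\le r$ and $0$ for $t>r$. The *buffer* $c$ has digits $c_1,\dots,c_N$. In both numbers the first digit is the most significant.

Some positions of $s$ are *flagged*. If $r\le N$, these are the positions of the pairs $(a_t,b_t)$ with $t>r$. If $r=N+1$, they are the positions of the buffer. If $r=N+2$, there are none. A flagged bit equal to $1$ is *erasable*.

A word is *valid* if $a_t=b_t$ for all $t<r$ and the applicable condition below holds.

- **(V1)** If $r\le N$ or $a_{N+1}=0$, then $c$ is live and $a\le c$.
- **(V2)** Otherwise, $a$ is live. If in addition $r=N+2$, then $c\le\sigma(a)$ digit by digit.

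The zero word is valid. For a valid word without erasable bits, let $\nu(s)$ be the least $h$ such that $s_h=0$, none of the positions $1,\dots,h$ is flagged, and $s+\mathbf e_h$ is valid. If no such $h$ exists, the word is *final*. We put $\nu(s)=0$ whenever it has not been defined.

**Lemma 2.2.** *Whether position $i$ is flagged depends only on $s_1,\dots,s_{i-1}$. Setting an erasable bit to zero preserves validity and all flags. The counter of a final word solves ITER.*

#### 2.2.2 States and moves

Every variable below will be an asset. Assets are either *optional* or *permanent*. An optional asset is *held* when its variable is nonzero. Permanent assets will have nonzero positions at both values $0$ and $1$ of their variables.

Level $i\in[D]$ has a permanent variable $z_i$ and optional variables $\ell_i$, $\bar\ell_i$, and $\bar s_i$. It also has a *pool* $\mathcal P_i$ of $2D$ optional variables: the *code members* $p_{ilb}$, for $l\in[D]\setminus\{i\}$ and $b\in\{0,1\}$, and two further members $o_i,o_i'$. We collect all variables in a vector $u$, abbreviate $s_i=1-\bar s_i$, and impose
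$$\ell_i+\bar\ell_i=1,\qquad \bar s_i+\sum_{j\in\mathcal P_i}u_j=D+1,\qquad z_i=\ell_i-s_i. \tag{1}$$
A binary solution of (1) holds exactly $k_0=D(D+2)$ optional assets.

Given a word $s$, call $p_{ilb}$ *correct* if $b=s_l$. List each pool with its code members first, followed by $o_i$ and then $o_i'$. Now *rank* the pool as follows.

- The $D-1$ correct code members come first, in the listed order.
- Next come $o_i,o_i'$ if $i\ne\nu(s)$, and $o_i',o_i$ if $i=\nu(s)$.
- The remaining code members come last, in reverse listed order.

The pool $\mathcal P_i$ is *sorted* if exactly its first $D+s_i$ members in this ranking are held. Level $h$ is *ready* if $h=\nu(s)$, all pools are sorted, and $\ell_l=s_l$ for all $l>h$.

**Definition 2.1.** A *state* is a binary solution of (1) with the following properties.

- **(S1)** The word $s$ is valid.
- **(S2)** $s_l\le p_{il1}+o_i$ for all $l\ne i$.
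- **(S3)** If $z_h=1$ and $h$ is not flagged, then level $h$ is ready.

A state is a *hub* if $z_h=1$ for some unflagged $h$. The initial state $u^0$ has $s=\ell=0$ and all pools sorted.

A *move* exchanges two optional assets as in the table, and updates $z$ by (1). "Last" refers to the ranking.

| Move | Condition | Enters | Leaves |
|---|---|---|---|
| M1 | an unheld $j\in\mathcal P_i$ is ranked before a held member | $j$ | last held member of $\mathcal P_i$ |
| M2 | $s_i$ is erasable | $\bar s_i$ | last held member of $\mathcal P_i$ |
| M3 | $z_i=1$ and $i$ is flagged | $\bar\ell_i$ | $\ell_i$ |
| M4 | $\ell_i=0$ and level $i$ is ready | $\ell_i$ | $\bar\ell_i$ |
| M5 | $z_i=1$ and $i$ is not flagged | any unheld member of $\mathcal P_i$ | $\bar s_i$ |

Thus M2 and M3 erase a bit, while M4 and M5 raise one. Let $J(u)$ be the set of assets that can enter at the state $u$.

**Lemma 2.3.** *Every move leads to a state $u'$, and the asset that left does not belong to $J(u')$. If $J(u)=\emptyset$, then the word of $u$ is final.*

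#### 2.2.3 The polytope

We build circuits from a single kind of gate. A gate with inputs $v,v'$ has four output *wires* $y_{00},y_{01},y_{10},y_{11}$, where $y_{bb'}$ indicates that $(v,v')=(b,b')$. This gate is universal because $y_{00}$ computes NOR. Its equations are
$$y_{00}+y_{01}+y_{10}+y_{11}=1,\qquad y_{10}+y_{11}=v,\qquad y_{01}+y_{11}=v'. \tag{2}$$
For binary inputs, the correct values are the only nonnegative solution of (2). All wires are permanent variables, and each state is extended by their correct values.

For binary solutions of (1), conditions (S1) and (S3) amount to polynomially many implications of the form "if $\chi(s)=1$, then $\psi(u)\le0$":

- If $s$ is invalid, then $1\le0$.
- If $s_h=0$, $h$ is unflagged, and $h\neq\nu(s)$, then $\ell_h\le0$.
- If $h=\nu(s)$ and $j\in\mathcal T(s)$, then $\ell_h-u_j\le0$.

Here $\mathcal T(s)$ consists of the first $D+s_i$ ranked members of each pool $\mathcal P_i$, and all $\bar\ell_l$ with $l>\nu(s)$ and $s_l=0$.

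Let $\chi^{i,b}$ be the output wire of a circuit that evaluates $\chi$ with $s_i$ replaced by $b$. This circuit reads only the bits $s_l$ with $l\ne i$. For every implication and every $i\in[D]$, impose
$$\psi(u)\le2-\chi^{i,1}-s_i,\qquad \psi(u)\le2-\chi^{i,0}-\bar s_i. \tag{3}$$
All states satisfy (3), because $\psi\le1$.

At a state, the slack of each inequality in (S2) and (3) is an integer between $0$ and $3$. We compute its two binary digits by a circuit and use these wires to turn the inequality into an equation.

We also include circuits for the integer *forces* $g$ below. Put
$$\tau(s)=1+\sum_{l=1}^D(1-s_l)2^{D-l+1},\qquad \tau_i(s)=2^{D-i+1}+\sum_{l<i}(1-s_l)2^{D-l+1}.$$
Then $\tau(s)<2^{D+1}$, and
$$\tau(s)-\tau_i(s)\ge1\ \text{ if } s_i=0,\qquad \tau(s)-\tau_i(s)\le-1\ \text{ if } s_i=1. \tag{4}$$
The forces are:

- $g(s_i)=1$ if $i$ is flagged, and $g(s_i)=-2\tau_i(s)$ otherwise;
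- $g(p_{ilb})=-1$ if $p_{ilb}$ is correct, and $1$ otherwise;
- $g(o_i)=1$ if $i=\nu(s)$, and $-1$ otherwise, while $g(o_i')=0$;
- $g(\ell_i)=-1$ if $s_i=1$ or level $i$ is ready, and $1$ otherwise.

Order these variables as $s_1,\dots,s_D$, then the pools as listed, and then $\ell_D,\dots,\ell_1$. Each force depends only on earlier variables.

Let $\mathcal K=\{u: 0\le u\le\mathbf e,\ Cu=q\}$, where $Cu=q$ consists of (1), (2), and the equations obtained from (S2) and (3). This polytope contains every state.

**Lemma 2.4.** *If $u\in\mathcal K$ has at most $k_0+1$ nonzero optional coordinates, then there is a state whose held optional assets are all nonzero in $u$.*

#### 2.2.4 The quadratic function

The next lemma turns forces into gradients, following the weighting idea of [8].

**Lemma 2.5.** *Let $v_1,v_2,\dots$ be binary variables, and let $g_j$ be an integer computed by a circuit from $v_1,\dots,v_{j-1}$. Let $y$ collect the wires of these circuits and of any further given circuits in $v$. One can compute in polynomial time a convex quadratic function $Q_0(v,y)\ge0$, a number $\kappa\in(0,1]$, and weights $w_j\in(0,1]$ with $w_{j+1}\le w_j/10$, such that*
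$$\Big|\frac{\partial Q_0}{\partial v_j}-w_jg_j\Big|\le\frac{w_j}{10}\qquad\text{and}\qquad(1-2y_t)\frac{\partial Q_0}{\partial y_t}\ge\kappa$$
*for all $j,t$, whenever $v$ is binary and $y$ has its correct value.*

Apply the lemma to the forces and circuits of Section 2.2.3. From now on, $w_i$ denotes the weight of $s_i$. We give each asset a signed *size* $\alpha_j$:
$$\alpha(\ell_i)=-2w_i,\quad\alpha(\bar\ell_i)=-w_i,\quad\alpha(\bar s_i)=\alpha(z_i)=w_i,\quad\alpha_j=2w_i\ \ (j\in\mathcal P_i).$$
The wires receive a common positive size that is at most $\kappa/2^{D+2}$, with total at most $w_1$. By (1), level $i$ contributes the constant $2Dw_i$ to $\alpha^Tu$. By (2), each gate also contributes a constant. Hence $\alpha^Tu$ is the same for all states.

For a state $u^*$ with word $s^*$, put $\tau^*=0$ if $u^*$ is a hub, and $\tau^*=\tau(s^*)$ otherwise. Put $\varsigma_j=-1$ if $j$ is permanent and $u_j^*=0$, and $\varsigma_j=1$ otherwise.

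**Lemma 2.6.** *Every state $u^*$ is the unique minimizer of*
$$\sum_j\big(\partial_jQ_0(u^*)+\tau^*\varsigma_j|\alpha_j|\big)u_j$$
*over $\{u\in\mathcal K: u_j=0\ \ \forall j\in J(u^*)\}$.*

The equations of $\mathcal K$ are not available as constraints in (P). We replace them by an augmented Lagrangian term whose multipliers are computed by another circuit.

**Lemma 2.7.** *In polynomial time one can append further wires, with a common positive size and total size at most $w_1$, to obtain $n$ variables. One can also compute $\epsilon_0\in(0,1/n]$ and a strictly convex quadratic function $Q\ge0$ on $\mathbb R^n$ with the following properties.*

*(a) For every state $u^*$ and every $j\notin J(u^*)$,*
$$(1-2u_j^*)\big(\partial_jQ(u^*)+\tau^*\varsigma_j|\alpha_j|\big)\ge2\epsilon_0 .$$

*(b) If $u\in[0,1]^n$ has at most $k_0+1$ nonzero optional coordinates and $Q(u)\le Q(u^0)+1$, then there is a state whose held optional assets are all nonzero in $u$.*

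#### 2.2.5 The market data

Fix rational $\lambda_1,\lambda_2,\delta>0$ and $\lambda_3=1-\lambda_1-\lambda_2\ge0$. Let $\zeta_j=0$ for optional assets. For permanent assets, let $\zeta_j=1$ if $u^0_j=0$ and $\zeta_j=-2$ if $u_j^0=1$. Define
$$x_j(u)=\frac{\alpha_j(u_j+\zeta_j)}Z,\qquad Z=\sum_j\alpha_j(u_j^0+\zeta_j)\ge(2D-1)w_1>0,\qquad \phi=x(u^0).$$
Let $k$ be $k_0+1$ plus the number of permanent assets. Every state then gives a portfolio that satisfies the budget equation and has exactly $k-1$ nonzero positions.

For optional assets, set $U_j=-L_j=|\alpha_j|/Z$ and $\mu_j=\operatorname{sgn}(\alpha_j)$. For permanent assets, set $U_j=-L_j=2|\alpha_j|/Z$ and $\mu_j=\operatorname{sgn}(\phi_j)$. Take zero interest, so that $\Psi=\mu$.

The bounds and sign constraints now say that $u_j\in[0,1]$ for optional assets, and $|u_j-u_j^0|\le1$ for permanent ones. Write $e(t)=\operatorname{dist}(t,[0,1])$. A permanent asset has position zero exactly when $e(u_j)=1$. On the stated ranges,
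$$\|x-\phi\|_1=(\text{an affine function of }x)+\sum_{j\text{ permanent}}\frac{2|\alpha_j|}Z\,e(u_j).$$

Linear terms can be absorbed into the covariance matrix. Indeed, if $V\succ0$, then $x^TVx+2v^Tx$ agrees on the budget hyperplane, up to a constant, with the positive definite form
$$\big(x+(\mathbf e^Tx)V^{-1}v\big)^TV\big(x+(\mathbf e^Tx)V^{-1}v\big)+(\mathbf e^Tx)^2 .$$
For any rational $\xi>0$, we can therefore compute $A\succ0$ such that $F(x(u))=\xi H(u)+\text{const}$ on $\mathcal X_{[n]}$, where
$$H(u)=Q(u)+\sum_{j\text{ permanent}}K_j\,e(u_j)+R(u),\qquad K_j=\frac{2\lambda_2\delta|\alpha_j|}{\xi Z}, \tag{5}$$
and $R$ is the CVaR term of $F$ divided by $\xi$.

Let $\Lambda$ bound $\|\nabla Q\|_\infty$ on $[-1,2]^n$. We choose $\xi$ so small that
$$K_j\ge\Lambda+Q(u^0)+2^{D+1}\|\alpha\|_\infty+2\qquad\text{for all permanent } j. \tag{6}$$
Finally, take any $\beta$ and any scenarios with $\|d_j\|_\infty\le\epsilon_0\xi Z/\|\alpha\|_\infty$. CVaR is $1$-Lipschitz in the maximum norm of the losses, so
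$$|R(u)-R(u')|\le\epsilon_0\|u-u'\|_1 . \tag{7}$$

## 3 Complexity Analysis

We first bound the work of Algorithm 1. We then determine the local minimizers that solve the instances produced by Algorithm 2.

### 3.1 Analysis of Algorithm 1

**Theorem 3.1.** *Let $\lambda_3=0$, and suppose that the constraints of (P) imply $x\ge0$. Then Algorithm 1 solves (LM) with at most $2+k(\lceil\log_2n\rceil+1)$ convex quadratic programs, and hence in polynomial time.*

*Proof.* Let $E$ be the set of indices $j$ used so far in step 6. Whenever step 3 is reached, we have $B\subseteq G$ and $\|x^B\|_0=|B|\le k<\|x^G\|_0$, so the bisection is well defined. We claim that also
$$y\in\mathcal X_G\ \text{ and }\ F(y)\le F(x^B)\quad\Longrightarrow\quad E\subseteq\operatorname{supp}(y). \tag{8}$$
This is trivial initially.

In step 6, we have $F(x^{S\cup\{j\}})<F(x^S)$, because the two minimizers differ. Apply Lemma 2.1 to these points. The decreased asset is held by $x^S$. The increased asset must then be $j$, since $x^S$ is optimal on $S$. It follows that
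$$F(x^{S'})<F(x^S)\le F(x^B).$$
Every point of $\mathcal X_{S\cup\{j\}}$ with value at most $F(x^{S'})$ therefore holds $j$. By (8), it also holds the earlier elements of $E$. This proves the claim.

Taking $y=x^B$ in (8) gives $E\subseteq B$. Each new index $j$ lies outside the current $B$, so step 4 is executed at most $k$ times. Each pass through steps 4–6 solves at most $\lceil\log_2n\rceil+1$ programs.

The output is no worse than $x^{\rm feas}$. It is either a global minimizer or a point with exactly $k$ assets that is optimal on its support. In both cases it is a local minimizer. ∎

### 3.2 Analysis of Algorithm 2

**Theorem 3.2.** *Fix rational $\lambda_1,\lambda_2,\delta>0$, $\lambda_3=1-\lambda_1-\lambda_2\ge0$, and $\beta\in(0,1)$.*

*(i) Problem (LM) is PLS-hard, even if $A\succ0$, $L=-U$, all $\mu_i$ are nonzero, and $x^{\rm feas}=\phi$.*

*(ii) If $\lambda_3=0$, then (LM) is PLS-complete.*

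*Proof.* (i) Algorithm 2 runs in polynomial time. We show that every solution of its output instance is a state with a final word. By Lemma 2.2, this word solves ITER.

First, we optimize on the support of a state together with one more asset. Let $u^*$ be a state with portfolio support $S^*$, and let $j$ be an unheld optional asset. Suppose that $j\notin J(u^*)$, and take the budget multiplier $t=\tau^*\operatorname{sgn}(\alpha_j)$. Since $t\alpha_j=\tau^*|\alpha_j|$ and $|t\alpha_i|=\tau^*|\alpha_i|$, Lemma 2.7(a) gives
$$(1-2u_i^*)\big(\partial_iQ(u^*)+t\alpha_i\big)\ge2\epsilon_0\qquad\forall i\in S^*\cup\{j\}. \tag{9}$$

Let $x(u)\in\mathcal X_{S^*\cup\{j\}}$ and $\Delta=u-u^*$. Then $\alpha^T\Delta=0$. Convexity of $Q$ and (7) yield
$$H(u)-H(u^*)\ge\sum_{i\in S^*\cup\{j\}}\Big[\big(\partial_iQ(u^*)+t\alpha_i\big)\Delta_i+K_i\,e(u_i)\Big]-\epsilon_0\|\Delta\|_1,$$
where $K_i=0$ for optional assets. Each bracket is at least $2\epsilon_0|\Delta_i|$. If $u_i\in[0,1]$, this follows from (9). Otherwise $e(u_i)=|\Delta_i|$, and it follows from (6). Hence $u^*$ is the unique minimizer on $S^*\cup\{j\}$.

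If instead $j\in J(u^*)$, let $u'$ be the result of the move. By Lemma 2.3, the preceding argument applies to $u'$ and the asset that left. We have shown that
$$x^{S^*\cup\{j\}}=\begin{cases}x(u^*)&\text{if } j\notin J(u^*),\\ x(u')&\text{if } j\in J(u^*).\end{cases} \tag{10}$$

Next, let $x=x(u)$ be any feasible portfolio with $F(x)\le F(\phi)$. Let $\hat u$ be the projection of $u$ onto $[0,1]^n$. Since $\|u-u^0\|_1\le n$, (5) and (7) give
$$Q(\hat u)+\sum_{j\text{ permanent}}(K_j-\Lambda)\,e(u_j)\le Q(u^0)+1 .$$
By (6) and $Q\ge0$, we obtain $e(u_j)<1$ for every permanent $j$. Thus $x$ holds all permanent assets, and so it holds at most $k_0+1$ optional ones. Lemma 2.7(b), applied to $\hat u$, provides a state $u^*$ and an asset $j\notin S^*$ with
$$S^*\subseteq\operatorname{supp}(x)\subseteq S^*\cup\{j\}.$$

Suppose now that $x$ is also a local minimizer. Since $|S^*\cup\{j\}|=k$, we have $x=x^{S^*\cup\{j\}}$. By (10), $u$ is a state. If $J(u)$ contained an asset $j'$, then (10) would show that $x$ is not optimal on the $k$-element set $\operatorname{supp}(x)\cup\{j'\}$. Hence $J(u)=\emptyset$, and the word of $u$ is final by Lemma 2.3.

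(ii) It remains to prove membership in PLS. As solutions, take the sets $S$ with $|S|\le k$, $\mathcal X_S\neq\emptyset$, and $F(x^S)\le F(x^{\rm feas})$. Start from $\operatorname{supp}(x^{\rm feas})$. The neighbors of $S$ are the solutions of the form $\operatorname{supp}(x^S)\cup\{i,j\}$.

The costs $F(x^S)$ are rational numbers of polynomial length and are computable in polynomial time. They can be scaled and rounded to integers without changing their order. If $x^S$ is not a local minimizer, there is a better feasible $y$ with $|\operatorname{supp}(x^S)\cup\operatorname{supp}(y)|\le k$. Lemma 2.1 then provides a better neighbor. ∎

The construction also gives a lower bound that needs no complexity assumption. It applies to searches over supports of the kind used in [2], whatever rule selects the new assets.

**Corollary 3.1.** *For each $N$ there is an instance as in Theorem 3.2(i), of size polynomial in $N$, with the following property. Let $x^{(0)}=\phi$ and $x^{(t+1)}=x^{S_t}$, where $\operatorname{supp}(x^{(t)})\subseteq S_t$ and $|S_t|\le k$. Then $x^{(t)}$ is not a local minimizer for any $t<2^N-2$.*

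*Proof.* Take $\sigma(a)=\min(a+1,2^N-1)$. By (10), each step either makes one move or changes nothing. Call $c$ the *active number* of a word under (V1), and $a$ the active number under (V2). It starts at $0$ and equals $2^N-2$ at a final word. Erasing a bit does not change it.

Under (V1), the proof of Lemma 2.2 shows that $\nu(s)$ lies among the pairs. Raising this bit keeps $c$ active or replaces it by $a\le c$. Under (V2), raising $\nu(s)$ keeps $a$ active or replaces it by $c\le\sigma(a)\le a+1$. Each move therefore increases the active number by at most one. ∎

## 4 Conclusion

For the sparse mean-variance model with position limits and transaction costs, finding a local minimizer no worse than a given portfolio takes polynomial time in long-only markets. With short-selling it is PLS-complete, and the hardness persists when a CVaR term is present. Unless every PLS problem is solvable in polynomial time, no polynomial-time procedure can always improve a Lu–Zhang minimizer of (P) to a local minimizer.

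These are worst-case results about exact solutions. The reduction uses position limits of exponentially different magnitudes, so it does not cover the equal limits used in the experiments of [19]. It also uses the requirement that the output be no worse than $\phi$. For $\lambda_3>0$ we claim only hardness. We leave open whether the mean-variance problem remains PLS-hard when $\delta=0$ and $L=-U$.

## 5 Appendix

### 5.1 Proof of Lemma 2.1

Put $\Delta=y-x$. Since $\mathbf e^T\Delta=0$,
$$\Delta=\sum_{i:\,\Delta_i>0}\ \sum_{j:\,\Delta_j<0}\frac{\Delta_i|\Delta_j|}{\|\Delta^+\|_1}(\mathbf e_i-\mathbf e_j).$$
The function $F$ is the sum of a smooth function and a separable one. Its directional derivative $F'(x;\cdot)$ is therefore linear on each closed orthant. By convexity $F'(x;\Delta)<0$, so $F'(x;\mathbf e_i-\mathbf e_j)<0$ for some pair in the sum. A small step in this direction preserves the budget and keeps every coordinate between its values in $x$ and $y$. ∎

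### 5.2 Proof of Lemma 2.2

A position in a pair is flagged exactly when an earlier pair equals $(1,0)$. The flags of the buffer depend only on the pairs. This proves the first claim.

Erasing a bit changes neither $r$ nor $a$. It changes $c$ only when $r=N+1$, and in that case validity does not involve $c$. This proves the second claim.

Now let $s$ be valid and without erasable bits. If $r\le N$, all later pairs vanish, and raising $b_r$ gives a word that satisfies (V1). If $r=N+1$, then $c=0$, and raising $b_{N+1}$ gives a word that satisfies (V2). In both cases no position up to the raised one is flagged, so $s$ is not final.

Let $r=N+2$, so that there are no flags. Whenever $c$ is live and $a<c$, we may raise $a_t$ at the first digit where $a$ and $c$ differ. The new counter is at most $c$, so (V1) holds.

If $a_{N+1}=0$, the only remaining case is $a=c$, and then we may raise $a_{N+1}$. A final word therefore has $a_{N+1}=1$, and its counter $a$ is live. It has $c=\sigma(a)$, since otherwise a missing digit of $c$ could be raised. As $c>a$, the preceding paragraph shows that $c$ is not live. ∎

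### 5.3 Proof of Lemma 2.3

Consider a hub with $z_h=1$ and $h=\nu(s)$. All pools are sorted and no bit is erasable. We have $z_l=0$ for $l>h$ by readiness. We also have $z_l=0$ for $l<h$ by (S3), since these positions are unflagged. Thus only M5 applies at a hub, and M1–M4 start from states that are not hubs.

*Moves M1 and M2.* By Lemma 2.2, validity and flags are preserved. The result has no unflagged level with $z=1$, so (S1) and (S3) hold.

For (S2), let $W$ consist of the members of $\mathcal P_i$ that are held before or after the move. Then $|W|\ge D+1$, and the last member of $W$ leaves. This member is not a correct code member. If it is $o_i$, then $W$ consists of the first $D+1$ ranked members, so all correct code members are held afterward. Hence (S2) persists for this pool. For the other pools, lowering $s_i$ only relaxes (S2).

The ranking of $\mathcal P_i$ is unchanged. In M2 this holds because $i$ is flagged before and after the move, and so differs from $\nu$ for both words. The member that left is ranked after all held members, and the new state is not a hub. Hence this member cannot enter.

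*Move M3.* Conditions (S1)–(S3) persist. Level $i$ is flagged and hence not ready, so $\ell_i$ cannot enter.

*Move M4.* Readiness of level $i$ does not depend on $\ell_i$, so the result is a state. Position $i$ is unflagged, so $\bar\ell_i$ cannot enter.

*Move M5.* The new word is valid because $i=\nu(s)$, and afterward $z=0$. The pool $\mathcal P_i$ holds all its correct code members. Every other pool $\mathcal P_l$ was sorted and so holds $o_l$. Thus (S2) holds. Position $i$ remains unflagged by Lemma 2.2, so $\bar s_i$ cannot enter.

Finally, suppose that no move applies. By M1 all pools are sorted, by M2 no bit is erasable, and by M3 and M5 we have $z=0$. If $\nu(s)\ne0$, then M4 would apply. Hence $s$ is final. ∎

### 5.4 Proof of Lemma 2.4

The optional variables split into the groups $\{\ell_i,\bar\ell_i\}$ and $\mathcal P_i\cup\{\bar s_i\}$. Their sums are integers with total $k_0$. A group with a fractional variable has at least two of them, and it has more nonzero variables than its sum. Hence at most one group is fractional, and that group has exactly one surplus nonzero variable.

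Round every nonzero optional variable up to $1$, except that in the fractional group, if there is one, a single variable is set to $0$:

- in the group $\{\ell_i,\bar\ell_i\}$, drop $\ell_i$;
- in the group $\mathcal P_i\cup\{\bar s_i\}$, drop $\bar s_i$ if it is fractional, and otherwise drop a fractional member different from $o_i$.

Call the result $u'$. Its word is $s'=\lceil s\rceil$, and $\ell'=\lfloor\ell\rfloor$. We have $s_i\le\ell_i$, and at most one of these two numbers is fractional, so $s_i'\le\ell_i'$. Thus $u'$ extends to a binary solution of (1).

For (S2), suppose that $s_l'=1$. Then $p_{il1}+o_i\ge s_l>0$, which suffices if no member of $\mathcal P_i$ was dropped. If one was dropped, then $s_l=1$. In that case either $o_i>0$ or $p_{il1}=1$, and this variable is kept.

For (S1) and (S3), consider an implication with $\chi(s')=1$. Choose $i$ such that all $s_l$ with $l\ne i$ are binary. By (2), the wire $\chi^{i,s_i'}$ equals $1$ in $u$. Then (3) gives $\psi(u)<1$, and it gives $\psi(u)\le0$ if $s$ is binary.

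This excludes $\psi\equiv1$. If $\psi=\ell_h$, it gives $\ell_h'=0$. If $\psi=\ell_h-u_j$ and $\ell_h'=1$, it gives $u_j>0$, and $u_j=1$ when $s$ is binary. When $s$ is not binary, the dropped variable is $\bar s_i\notin\mathcal T(s')$. In both cases $u_j'=1$. Hence $u'$, with the correct wire values, is a state. ∎

### 5.5 Proof of Lemma 2.5

List the variables and wires as $u_1,\dots,u_T$. Keep the order of the $v_j$, place each wire after its inputs, and place $v_j$ after the wires that compute $g_j$.

Associate with $u_t$ an affine function $h_t$ of earlier variables. For $v_j$, it is the signed binary expansion of $g_j$. For the wire $y_{bb'}$ of a gate with inputs $v,v'$, it is the affine function that equals $2|v-b|+2|v'-b'|-1$ on the unit square. At binary inputs this function is $-1$ if the correct value of the wire is $1$, and it is at least $1$ otherwise.

Let $\Theta\ge1$ bound the sum of the absolute values of the coefficients of each $h_t$, including the constant term. Put
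$$\theta=\frac1{30T\Theta^2},\qquad Q_0=\frac12\sum_{t=1}^T\theta^{2t-1}(\theta u_t+h_t)^2 .$$
On the unit cube,
$$|\partial_tQ_0-\theta^{2t}h_t|\le\theta^{2t+1}(1+2T\Theta^2)\le\theta^{2t}/10 .$$
The claims follow with the weight $\theta^{2t}$ for the variable in position $t$, and $\kappa=0.9\,\theta^{2T}$. All these numbers have polynomial length. ∎

### 5.6 Proof of Lemma 2.6

Let $u$ belong to the given set, and write $\Delta$ for differences from $u^*$. We split the change of the linear objective into nonnegative terms.

*Wires.* Since $\tau^*|\alpha_j|\le\kappa/2$, each wire contributes at least $\frac\kappa2|\Delta u_j|$.

*Pools.* By Lemma 2.5 and the definition of the forces, the derivatives $\partial_jQ_0(u^*)$ for $j\in\mathcal P_i$ increase strictly along the ranking. Their absolute values are less than $0.2w_i$. Every unheld member outside $J(u^*)$ is ranked after all held members.

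We can thus choose $\rho_i$ with $|\rho_i|\le0.2w_i$ that lies strictly above the derivatives of the held members, and strictly below those of the unheld members outside $J(u^*)$. By (1),
$$\sum_{j\in\mathcal P_i}\partial_jQ_0\,\Delta u_j=\sum_{j\in\mathcal P_i}(\partial_jQ_0-\rho_i)\Delta u_j+\rho_i\Delta s_i .$$
Each term of the sum on the right is positive unless $\Delta u_j=0$.

*Levels.* By (1), the sum of $|\alpha_j|\Delta u_j$ over the optional assets of level $i$ is $w_i(\Delta\ell_i+\Delta s_i)$. The remaining contribution of this level is therefore
$$X_i\Delta\ell_i+w_iY_i\Delta s_i+\tau^*w_i\big(\Delta\ell_i+\Delta s_i-|\Delta z_i|\big), \tag{11}$$
where $X_i$ has the sign of $g(\ell_i)$ and $|Y_i-g(s_i)|\le0.3$. We show that (11) is positive unless $\Delta\ell_i=\Delta s_i=0$.

Suppose first that $u^*$ is not a hub. If $z_i^*=0$, then $|\Delta z_i|=\Delta\ell_i-\Delta s_i$, and (11) equals
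$$X_i\Delta\ell_i+w_i(Y_i+2\tau^*)\Delta s_i .$$

- If $\ell_i^*=s_i^*=0$, then $Y_i+2\tau^*>0$ by (4). Either $X_i>0$, or M4 applies and $\Delta\ell_i=0$.
- If $\ell_i^*=s_i^*=1$, then $X_i<0$. Either $i$ is unflagged and $Y_i+2\tau^*<0$ by (4), or M2 applies and $\Delta s_i=0$.

If $z_i^*=1$, then $i$ is flagged and M3 applies, so $\Delta\ell_i=0$ and $|\Delta z_i|=\Delta s_i\ge0$. Now (11) equals $w_iY_i\Delta s_i$, with $Y_i\ge0.7$.

Suppose next that $u^*$ is a hub at level $h$, so that $\tau^*=0$. All unheld members of $\mathcal P_h$ belong to $J(u^*)$ and vanish in $u$. By (1), this forces $s_h=0$. The vanishing members include $o_h$ and every $p_{hl1}$ with $s_l^*=0$. Hence (S2) gives $\Delta s_l=0$ whenever $s_l^*=0$.

If $s_l^*=1$, then $l$ is unflagged and $Y_l<0$. Moreover, $X_l<0$ when $\ell_l^*=1$, and $X_l>0$ when $\ell_l^*=0$. So (11) has the required sign at a hub as well.

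If the total change is zero, then the wires, the pools, $\ell$, and $s$ are unchanged. By (1), we then have $u=u^*$. ∎

### 5.7 Proof of Lemma 2.7

A unique minimizer of a linear function over a polytope remains optimal under small changes of that function. Subtract a small multiple of $\sum_j(1-2u_j^*)u_j$ from the objective in Lemma 2.6. Linear programming duality then gives $\pi$ with
$$(1-2u_j^*)\big(\partial_jQ_0(u^*)+\tau^*\varsigma_j|\alpha_j|+(C^T\pi)_j\big)>0\qquad\forall j\notin J(u^*). \tag{12}$$

Given $u^*$, we compute $\pi$ by maximizing the least left-hand side of (12), capped at $1$. This is a linear program of polynomial size. Its optimal value and the computed solution have polynomial length, uniformly over all states.

We can therefore fix $\epsilon_1>0$ of polynomial length and round $\pi$ to polynomially many binary digits, so that every left-hand side of (12) is at least $\epsilon_1$. This procedure runs in polynomial time, so we can construct a circuit for it. Its behavior on inputs that are not states is irrelevant. Let $y$ be its wires, and write its output as $\pi=\Pi y$ for a fixed matrix $\Pi$.

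Apply Lemma 2.5 to this circuit, with the coordinates of $u$ as variables and with zero forces. We obtain a function $Q_1(u,y)$ and a number $\kappa_1$. Put $\epsilon_2=\epsilon_1\kappa_1/8$. Give the new wires a common size that is at most $\epsilon_2/2^D$, with total at most $w_1$. For $M\ge1$, define
$$Q(u,y)=Q_0(u)+\epsilon_1Q_1(u,y)+\epsilon_2\|(u,y)\|_2^2+\frac M2\Big\|Cu-q+\frac{\Pi y}M\Big\|_2^2 .$$
This function is strictly convex, and each of its terms is nonnegative.

(a) At a state, $Cu=q$. The last term then has gradient $C^T\pi$ with respect to $u$, and $\Pi^T\pi/M$ with respect to $y$. For the old variables, the second and third terms change the left-hand side of (12) by at most $\epsilon_1/10+2\epsilon_2$. This leaves a margin of at least $2\epsilon_2$.

For a new wire, the second term provides a margin of $8\epsilon_2$. The third term and the size term each reduce it by at most $2\epsilon_2$. The same holds for the last term once $M$ is large enough. Thus (a) holds with $\epsilon_0=\min(\epsilon_2,1/n)$.

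(b) The value of $Q$ at the initial state, plus one, has an upper bound $\bar Q$ that is independent of $M\ge1$. For $(u,y)$ as in (b),
$$\|Cu-q\|_2\le\sqrt{2\bar Q/M}+\|\Pi y\|_2/M . \tag{13}$$

Consider the minimum of $\|Cv-q\|_\infty$ over all $v$ in the unit cube that vanish on a prescribed set of coordinates. It is the value of a linear program. Hence it is either $0$ or at least $2^{-p}$, where $p$ is polynomially bounded and does not depend on the set.

Choose $M$, of polynomial length, large enough for (a) and such that the right-hand side of (13) is below $2^{-p}$ on the unit cube. Then some point of $\mathcal K$ vanishes on every optional coordinate on which $u$ vanishes. Lemma 2.4, applied to this point, gives the required state. ∎
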